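# Covert Quantum Learning with a Classical Learner: Private and Verifiable Delegation to a Query-Bounded Provider

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anand, Caro, Karchmer and Mutreja showed how a quantum learner can use a public quantum oracle covertly and verifiably. We give protocols in which the learner is entirely classical. It has private classical access to an unknown Boolean function $f$ and exchanges classical messages with an untrusted quantum provider. The provider has unlimited time and memory. For a known bound $q$, it makes at most $q$ quantum queries to $f$ and holds at most $q$ qubits of advice about $f$. We use no computational assumption and no random oracle.

For every quantum oracle circuit of size $t$, the learner estimates the acceptance probability with $\mathrm{poly}(t,q)$ classical queries and communication. The honest provider makes $\mathrm{poly}(t,\log q)$ quantum queries. We show:

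- If $f$ is drawn from a prior with no heavy Hamming ball, the protocol is time-efficient and sound. It hides from the provider all gates after the last oracle gate. An eavesdropper on the honest provider learns only what random examples and its own access to $f$ reveal. This covers the standard priors for Forrelation and Simon's problem, and any concept with random label noise of constant rate.
- For every known prior, the same holds with classical queries in place of random examples, if the learner's running time is unrestricted.
- For every fixed $f$, soundness holds against all such providers with descriptions of at most $q$ bits, again with unrestricted learner time.

## 1 Introduction

A researcher who wants a quantum analysis of some data will usually have to buy it. A provider queries the data in superposition, runs a computation, and reports the outcome. The researcher needs to know that the report is right, and may not want to disclose which analysis was requested.

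**Covert quantum learning.** Anand, Caro, Karchmer and Mutreja [ACKM25] formalized these demands, building on the covert learning model of Canetti and Karchmer [CK21]. Their learner has a weak private oracle and a strong public one. They distinguish *strategy-covertness*, which protects the learner's question, from *target-covertness*, which protects the unknown object. Their guarantees need no hardness assumptions.

**A classical learner is needed.** In [ACKM25], a classical learner can hide questions about local or low-rank observables, and verifying the answers is left open. The covert verifiable protocols for Forrelation and Simon's problem require a learner with a quantum computer and a quantum channel.

There is a real obstacle to making this learner classical. Forrelation has no efficient classical interactive proof, even without any privacy requirement [BHNST26]. However, the cheating prover in that theorem may read its whole exponentially long input. A provider that is charged for each query cannot do so. We therefore ask:

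> *Can a classical learner use quantum data covertly and verifiably, assuming only that the provider's access to the data is bounded?*

We show that it can. The provider's remaining uncertainty about the data takes the place of a cryptographic key.

### 1.1 Our Contributions

#### 1.1.1 A Covert Learning Model for Classical Learners

The learner wants to estimate the acceptance probability $p_A(f)$ of a quantum circuit $A$ with oracle gates for $f$. The queries of $A$ may be adaptive. An initial part of $A$ containing all oracle gates is public, and the rest is secret. For an algorithm that uses quantum examples or phase states, the public part just prepares the copies.

An adversary is *$q$-bounded* if it makes at most $q$ quantum queries to $f$ and starts with at most $q$ qubits that depend arbitrarily on $f$. We ask for four properties, stated formally in Definition 1.

- **Completeness:** With the honest provider, the learner obtains a good estimate.
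- **Soundness:** No $q$-bounded provider makes the learner accept a bad estimate.
- **Strategy-covertness:** A $q$-bounded provider cannot tell the learner from a classical simulator that does not know the secret gates.
- **Target-covertness:** A $q$-bounded eavesdropper reads all messages between the learner and the honest provider, and may alter the provider's messages. It cannot tell this interaction from one produced by a simulator with only classical access to $f$.

#### 1.1.2 New Covert Learning Results

Call a prior *spread* if every Hamming ball of a fixed small relative radius has probability at most $2^{-h}$, for a sufficiently large $h=\mathrm{poly}(t,q)$. The informal statements below take the accuracy and confidence to be constant.

**Theorem 1 (Spread priors, informal).** *For every size-$t$ oracle circuit and every $q$, there is a protocol that has all four properties for every spread prior. The learner is classical and runs in time $\mathrm{poly}(t,q)$. The honest provider is efficient and makes $\mathrm{poly}(t,\log q)$ queries. The simulators use only random examples.*

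The protocol does not depend on the prior, and the values of $f$ may be highly correlated. In Simon's problem, for instance, half of the truth table can determine the other half.

**Corollary 1 (Informal).** *Under the priors of [ACKM25] and for every polynomial $q$, a polynomial-time classical learner can solve Forrelation and Simon's problem covertly and verifiably against $q$-bounded adversaries.*

If we count only queries and communication, the assumption on the prior can be removed.

**Theorem 2 (Arbitrary priors, informal).** *For every size-$t$ oracle circuit, every $q$ and every known prior, there is a protocol with all four properties. The learner and the simulators use $\mathrm{poly}(t,q)$ classical queries and communication, with no bound on their running time.*

**Theorem 3 (Worst-case inputs, informal).** *At the same cost, completeness and soundness can be achieved for every $f$, against any fixed family of $2^q$ providers that are $q$-bounded.*

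So in terms of queries and communication, every polynomial-size quantum oracle computation is classically verifiable against a provider with a known polynomial budget.

#### 1.1.3 Algorithmic Ideas

**Encrypting with the data.** The learner masks each bit of a long table with a parity of labels of random examples. It sends the masked table and the unlabeled examples. The provider can then evaluate the table in superposition with few queries, but cannot afford to read all of it.

The masks need not be independent, so a query to $f$ cannot be treated as a query to the table. Our main lemma (Lemma 1) shows that, for a spread prior, every statistic of the provider's view is nevertheless close to a *bounded low-degree polynomial in the table*. The proof uses only the dimension of the space of functions of $f$ that the provider can compute.

**Covertness.** We design tables whose evaluation rotates a qubit by an angle that bounded low-degree polynomials cannot detect. Hidden rotations give hidden circuits.

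**Verifiability.** The learner secretly instructs the provider either to run a test or to teleport a history state into a second register. It then asks openly for a measurement of that register. Each matrix entry of the history Hamiltonian costs at most one classical query. The soundness argument uses only operators of low degree in $f$. This allows the same $f$ to serve as both the input and the key.

**Arbitrary priors.** The learner considers the oracle gates in order. For each one, it either learns $f$ well enough to simulate that gate, or finds an input distribution under which the remaining uncertainty is spread. If the first case always occurs, it needs no provider. Otherwise it has found a key.

### 1.2 Related Work

**Verifying oracle computations.** The protocols of [ACKM25] and of Ducharme [Duc26] for Forrelation and Simon's problem use verifiers with quantum capabilities. Aaronson, Natarajan, Tal and Villanyi [ANTV26] verify every polynomial-size quantum oracle computation with multiple unrestricted provers. A single unrestricted prover does not suffice [BHNST26]. We use one efficient honest provider and bound the queries of a cheating one.

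**Classical delegation.** Mahadev obtained blind delegation and verification from lattice assumptions [Mah18a, Mah18b]. Malavolta and Mour [MM25] generate claw states unconditionally against memory-bounded provers, and sketch an application to verifying BQP. Recent work [CV26] verifies BQP against query-bounded provers with a single publicly verifiable message, given a uniformly random oracle. That result is stronger than ours in interaction and verifier cost. Our setting differs in that the only oracle is the input, its distribution is arbitrary, and the computation is also hidden.

**Techniques we build on.** Deriving verification from blindness is due to Natarajan and Zhang [NZ23], using the compiler of [KLVY23]. Bartusek and Khurana [BK24] showed that hidden phase gates suffice for both tasks. Sections 3.3 and 4 follow this route, and we give full proofs because our Hamiltonian depends on the key.

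Lemma 2 uses the polynomial method [BBCMW01] and Zhandry's small-range interpolation [Zha12, Zha15]. Sharing a secret angle among several gadgets appears in [DKL12]. Masking with parities of a long string goes back to bounded-storage cryptography [Mau92], and security from a polynomial gap in queries goes back to Merkle [Mer78]. The new ingredients are Lemma 1, its use to key a computation by its own input, and the reduction of Section 5.

### 1.3 Discussion and Outlook

**Cost.** The learner must know $q$, and it makes more classical queries than the adversary makes quantum ones. Some dependence on $q$ is unavoidable, since a provider that can read all of $f$ is the unrestricted prover of [BHNST26]. Our polynomials are large, and the best exponent is open.

**What remains visible.** We do not hide the part of the circuit that makes the queries. We assume that the learner keeps its output, including rejection, private. A dishonest provider can also spend its own queries on learning $f$. We prove only that the interaction gives it nothing more than classical access would. Hiding the target from the provider itself would require tighter control of its queries.

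## 2 Preliminaries

### 2.1 Notation

Let $f:\{0,1\}^n\to\{0,1\}$. For a distribution $\nu$ on inputs, write $d_\nu(f,g)=\Pr_{x\sim\nu}[f(x)\ne g(x)]$. The *degree* of a scalar or matrix-valued function of $f$ is the largest degree of an entry, as a polynomial in the bits of $f$.

A prior $\mu$ is **$(\gamma,h)$-spread** with respect to $\nu$ if
$$\mu\{f:d_\nu(f,g)<\gamma\}\le 2^{-h}\qquad\text{for every }g\in\operatorname{supp}\mu .$$

### 2.2 Oracles, Circuits and Adversaries

The learner has private membership queries $x\mapsto f(x)$ and private random examples $(x,f(x))$ with $x\sim\nu$. The provider has the oracle $|x,y\rangle\mapsto|x,y\oplus f(x)\rangle$. One call also implements a controlled query: when the control is off, swap a $|+\rangle$ qubit into the target position.

A *size-$t$ circuit* $A=U_t\cdots U_1$ acts on $|0^t\rangle$, where $t>n$. Its gates are identity, NOT, Hadamard, CNOT, Toffoli and oracle gates. This set is universal for quantum computation [Shi03]. Let $p_A(f)$ be the probability that the first qubit is measured as $1$. The size $t$ and a prefix $U_1,\dots,U_{t_0}$ containing all oracle gates are public.

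A *$q$-bounded adversary* is specified by a strategy and by $2q$-qubit states $\sigma_f$. It receives the first $q$ qubits as advice and makes at most $q$ queries in every execution. Its time and its finite memory are arbitrary. The other $q$ qubits form an untouched *reference*, which may for example hold the answer to the learning problem. The adversary's *view* is the final state of its memory and the reference, averaged over $f\sim\mu$. The learner replaces malformed messages by default values.

**Definition 1 (Covert verifiable estimation).** A protocol with a classical learner and classical messages is *$(q,\varepsilon,\delta)$-covert verifiable* for $A$ and $\mu$ if the following hold.

- **Completeness:** For every $f$, with the honest provider, the learner outputs $\hat p$ with $|\hat p-p_A(f)|\le\varepsilon$ with probability at least $1-\delta$.
- **Soundness:** For $f\sim\mu$ and every $q$-bounded provider, the learner accepts some $\hat p$ with $|\hat p-p_A(f)|>\varepsilon$ with probability at most $\delta$.
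- **Strategy-covertness:** There is a simulator that can replace the learner while changing the view of any $q$-bounded provider by at most $\delta$ in trace distance.
- **Target-covertness:** There is a simulator that can replace both honest parties while changing the view of any $q$-bounded eavesdropper by at most $\delta$ in trace distance. The eavesdropper reads all messages and may alter those sent by the provider.

Both simulators are classical, have only classical access to $f$, and know only the public part of $A$.

## 3 Covert Computation Keyed by the Data

### 3.1 Encrypting a Table

To encrypt a string $G\in\{0,1\}^m$, set $\ell=\lceil(2/\gamma)\ln(4m)\rceil$. Draw independent points $x_{ij}\sim\nu$ and uniform bits $e_{ij}$, for $i\in[m]$ and $j\in[\ell]$. Call this collection $S$, and define
$$\mathrm{pad}_S(f)_i=\bigoplus_{j=1}^{\ell}e_{ij}f(x_{ij}).$$
The ciphertext is $(S,\,G\oplus\mathrm{pad}_S(f))$. Producing it takes only random examples. Given the ciphertext, the provider can implement $|i,y\rangle\mapsto|i,y\oplus G_i\rangle$ with $\ell$ queries.

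**Lemma 1 (Bounded access gives low degree).** *Let $D,M,\lambda$ be positive integers, and let $f\sim\mu$, where $\mu$ is $(\gamma,h)$-spread and*
$$h\ge D+M+4m+4\lambda+4. \tag{1}$$
*Let $\mathcal V$ be a real vector space of functions of $f$, of dimension at most $2^D$. Let $W=(W_0,W_1)$, where $W_0$ is independent of $f$ and $W_1$ is an $M$-bit function of $(f,W_0)$. Let $S$ be independent of $(f,W)$. For every $W$, $S$ and $c\in\{0,1\}^m$, let $P_{W,S,c}\in\mathcal V$ take values in $[-1,1]$. Then*
$$a(G)=\mathbb E_{f,W,S}\big[P_{W,S,G\oplus\mathrm{pad}_S(f)}(f)\big]$$
*is within $2^{-\lambda}$, at every $G$, of a polynomial of degree at most $L=D+\lambda$.*

*Proof.* For $U\subseteq[m]$, let $\chi_U(G)=(-1)^{\sum_{i\in U}G_i}$ and $\xi_S(f)=\chi_U(\mathrm{pad}_S(f))$. Let $\mu_W$ be the law of $f$ given $W$, and let $\Pi_W$ be the orthogonal projection onto $\mathcal V$ in $L^2(\mu_W)$. Substituting $c=G\oplus\mathrm{pad}_S(f)$ in the Fourier coefficient of $a$ gives
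$$|\hat a(U)|=\big|\mathbb E_{W,S,c}\,\chi_U(c)\,\langle\xi_S,P_{W,S,c}\rangle_{\mu_W}\big|\le\mathbb E_{W,S}\|\Pi_W\xi_S\|,$$
where $c$ is uniform.

The operator $\Sigma=\mathbb E_S|\xi_S\rangle\langle\xi_S|$ on $L^2(\mu_W)$ has kernel
$$\mathbb E_S\,\xi_S(f)\xi_S(f')=(1-d_\nu(f,f'))^{\ell|U|}.$$
Let $\kappa_W$ be the probability that two independent draws from $\mu_W$ are at distance less than $\gamma$. The Cauchy–Schwarz inequality for the Hilbert–Schmidt inner product gives
$$\mathbb E_S\|\Pi_W\xi_S\|^2=\operatorname{tr}(\Pi_W\Sigma)\le2^{D/2}\big(e^{-2\gamma\ell|U|}+\kappa_W\big)^{1/2}.$$

Fix $W_0$. If a value of $W_1$ has probability $\pi$, then spreadness gives $\kappa_W\le2^{-h}/\pi$. Hence $\mathbb E\,\kappa_W\le2^{M-h}$. By Jensen's inequality and the choice of $\ell$,
$$|\hat a(U)|\le2^{D/4}\big((4m)^{-|U|}+2^{(M-h)/4}\big).$$
There are at most $m^j$ sets of size $j$, and $2^m$ sets in total. Therefore
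$$\sum_{|U|>L}|\hat a(U)|\le2^{D/4}\big(4^{-L}+2^{m+(M-h)/4}\big)\le2^{-\lambda}.$$
Truncating the Fourier expansion proves the lemma. ∎

### 3.2 Tables That Hide an Angle

Let $k=\lceil15+8\log_2L\rceil$. For $s\in\mathbb Z_8$, the distribution $\mathcal T_s$ is defined as follows. Choose independent uniform permutations $\pi_0,\pi_1$ of $\{0,1\}^k$ and a uniform function $\varphi:\{0,1\}^k\to\mathbb Z_8$. Output the table
$$F(\beta,u)=\big(\pi_\beta(u),\ \varphi(\pi_\beta(u))+\beta s\big),\qquad\beta\in\{0,1\},\ u\in\{0,1\}^k.$$
The distribution $\mathcal T^*_s$ chooses uniform shares $s_1,\dots,s_\lambda$ with sum $s$, and concatenates independent tables from $\mathcal T_{s_1},\dots,\mathcal T_{s_\lambda}$. Its output has $m=\lambda2^{k+1}(k+3)$ bits.

**Lemma 2 (Low degree hides the angle).** *If $P:\{0,1\}^m\to[-1,1]$ has degree at most $L$, then $|\mathbb E_{\mathcal T_s^*}P-\mathbb E_{\mathcal T_0^*}P|\le2^{1-\lambda}$ for every $s$.*

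*Proof.* **One table.** First let $P$ be such a polynomial in the bits of a single table. We show that its expectations under any $\mathcal T_s$ and $\mathcal T_{s'}$ differ by at most $1/2$.

For an integer $r\ge1$, modify $\mathcal T_s$ as follows. Independently for each $\beta$, replace $\pi_\beta$ by a uniform map into $[r]$, followed by a uniform injection of its image into $\{0,1\}^k$.

A uniform map into $[r]$ induces a given partition of $j$ inputs into $i$ blocks with probability $r^{i-j}\prod_{l<i}(1-l/r)$. Given the partitions on both sides, the law of the corresponding table entries does not depend on $r$. Each monomial of $P$ involves at most $L$ entries. So the expectation of $P$ equals $\psi_s(1/r)$, for a polynomial $\psi_s$ of degree at most $L$. At $1/r=0$ only the partitions into singletons remain, so $\psi_s(0)=\mathbb E_{\mathcal T_s}P$.

Let $\theta=1/(2L^2)$ and $B=\max_{[0,\theta]}|\psi_s|$. Markov's inequality for polynomials gives $|\psi_s'|\le2L^2B/\theta$ on this interval. Every point of the interval is within $\theta^2/2$ of a point $1/r$ in it, and $|\psi_s(1/r)|\le1$. Hence $B\le1+B/2$. It follows that $B\le2$ and $|\psi_s'|\le8L^4$.

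Take $r=64L^4$. Then $|\psi_s(1/r)-\psi_s(0)|\le1/8$. The images of the modified $\pi_0$ and $\pi_1$ intersect with probability at most $r^2/2^k\le1/8$. When they are disjoint, the law of the table does not depend on $s$. Thus $|\psi_s(1/r)-\psi_{s'}(1/r)|\le1/4$, which proves the bound $1/2$.

**Sharing.** Let $\Lambda_s$ denote expectation under $\mathcal T_s$, let $\bar\Lambda$ be its average over $s$, and put $\Delta_s=\Lambda_s-\bar\Lambda$. Applying $\Delta_s$ to one table of a polynomial of degree at most $L$ leaves a polynomial of degree at most $L$ in the other tables. By the first part, it reduces the supremum norm by a factor of at least two.

Every proper subset of the shares is independent and uniform, and $\sum_s\Delta_s=0$. So expectation under $\mathcal T_s^*$ equals
$$\bar\Lambda^{\otimes\lambda}+\mathbb E\big[\Delta_{s_1}\otimes\cdots\otimes\Delta_{s_\lambda}\big].$$
The first term does not depend on $s$. The second has absolute value at most $2^{-\lambda}$ on $P$. ∎

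### 3.3 Hidden Rotations and Hidden Circuits

From now on, $D=15q(n+1)$ and $L=D+\lambda$. Let $\zeta=e^{i\pi/4}$ and $\mathsf R(s)=\operatorname{diag}(1,\zeta^s)$.

**Protocol 1 (Hidden rotation by $s$).** The learner draws a string from $\mathcal T_s^*$ and sends its encryption, using fresh examples. The provider holds a qubit with basis $|\beta\rangle$. For each of the $\lambda$ tables, it does the following.

1. Prepare a uniform superposition over $u\in\{0,1\}^k$ and compute $F(\beta,u)=(y,v)$.
2. Apply the phase $\zeta^v$ and uncompute $v$.
3. Measure $y$. Measure $u$ in the Hadamard basis, obtaining $d$. Return $(y,d)$.

For a table with share $s_i$, put $u_\beta=\pi_\beta^{-1}(y)$. The Kraus operator of the outcome $(y,d)$ is
$$2^{-k}\sum_\beta\zeta^{\varphi(y)+\beta s_i}(-1)^{d\cdot u_\beta}|\beta\rangle\langle\beta|\ \propto\ \sigma_Z^{\,d\cdot(u_0\oplus u_1)}\,\mathsf R(s_i).$$
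So the honest replies are uniform. The protocol applies $\mathsf R(s)$ exactly, up to a power of $\sigma_Z$ that the learner can compute. It uses $\lambda(k+6)\ell$ queries.

**Hidden circuits.** Call a position for a hidden rotation a *slot*. Two fixed blocks give a universal gate set.

- Four repetitions of "slot, then Hadamard" give the identity with angles $(0,0,0,0)$. They give $\mathsf R(1)$ with $(1,0,0,0)$, and a Hadamard gate up to phase with $(2,2,2,0)$.
- "CNOT, slot on the target, CNOT, slot on each qubit" gives the identity with angles $(0,0,0)$, and a controlled-$\sigma_Z$ gate with $(-2,2,2)$.

Place these blocks on every qubit and every pair, once for each time step. This is a public layout with polynomially many slots that can express every Clifford+$T$ circuit of a given size. When all angles are zero, it is the identity.

The provider applies the public gates, and the learner tracks the accumulated Pauli operator. To obtain angle $\theta$ on a qubit with $\sigma_X$-exponent $a$, the learner uses $s=(-1)^a\theta$. A hidden circuit copies its results to fresh output qubits. The provider measures and reports those qubits, and the learner removes the Pauli mask.

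To state the privacy guarantee, consider a learner that accesses $f$ through a fixed schedule of hidden rotations, with at most $M$ table bits in total, and through at most $q$ further membership queries. Stop the interaction at a fixed point and call the last $J$ rotations *recent*. Assume that the private data of a recent rotation affect later messages only through later angles.

A *test* is a Hermitian operator $T(f)$ on the provider's memory and the reference, of degree at most $8q$ and of norm at most $1$ for every $f$. It may depend on anything the learner knew before the recent rotations.

**Proposition 1 (Hiding).** *Suppose that $\mu$ is $(\gamma,h)$-spread, (1) holds, and the provider is $q$-bounded. Setting all recent angles to zero changes the expectation of any test by at most $J\,2^{6-\lambda}$.*

*Proof.* Change the angles one at a time, from last to first. When we reach a rotation, all later angles are already zero. Its private data are therefore never used after its ciphertext is sent.

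Let $W_0$ contain all of the learner's coins and sample points except those of this rotation. Let $W_1$ contain the pads of all other rotations. Consider the experiment with oracle $f$ in which those pads are read from $W_1$ and this rotation's ciphertext is fixed to $(S,c)$. Let $P^s_{W,S,c}(f)$ be the expectation of the test times the indicator that the intended angle is $s$.

This function lies in $[-1,1]$ and is linear in $\sigma_f$. Its coefficients have degree at most $11q$: the provider's queries contribute $2q$, the learner's membership queries $q$, and the test $8q$. It therefore belongs to the span of the products of a Pauli coefficient of $\sigma_f$ with a monomial of degree at most $11q$. This space has dimension at most $2^{4q}(2^n+1)^{11q}\le2^D$.

Let $a^s$ be the function that Lemma 1 associates with $P^s$. The expectations before and after the change are $\sum_s\mathbb E_{\mathcal T^*_s}a^s$ and $\sum_s\mathbb E_{\mathcal T^*_0}a^s$. Each $a^s$ is within $2^{-\lambda}$ of a polynomial of degree at most $L$, and that polynomial is bounded by $2$. By Lemma 2, each of the eight terms changes by at most $6\cdot2^{-\lambda}$. ∎

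## 4 Covert Verifiable Learning for Spread Priors

### 4.1 A Hamiltonian With Classically Computable Entries

We use Kitaev's construction [KSV02] on $w=2t$ qubits, with $t$ work qubits and clock qubits $c_1,\dots,c_t$. All our gates are real and self-inverse. Define
$$K_f=\sum_{i<t}|01\rangle\langle01|_{c_ic_{i+1}}+|0\rangle\langle0|_{c_1}\otimes\sum_{j=1}^t|1\rangle\langle1|_j+\frac12\sum_{i=1}^tN_i\,\big(I-(\sigma_X)_{c_i}\otimes U_i\big).$$
Here $N_i$ projects onto $c_{i-1}=1$ and $c_{i+1}=0$, with conditions on nonexistent qubits omitted. The unique zero-energy state is
$$|\mathrm{hist}_f\rangle=\frac1{\sqrt{t+1}}\sum_{i=0}^t|1^i0^{t-i}\rangle\otimes U_i\cdots U_1|0^t\rangle .$$
The spectral gap is $\Omega(t^{-2})$. Indeed, the span of the illegal clock states is invariant and has energy at least $1$. On legal clock states, undoing the gates turns $K_f$ into half the Laplacian of a path, plus the Hamming weight of the work register at the first vertex.

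Let $\mathcal B\subset\{0,1\}^w$ consist of the $t(t+1)$ strings with exactly one clock bit and at most one work bit set. Put $K_b(z)=\langle z\oplus b|K_f|z\rangle$. This vanishes unless $b\in\mathcal B\cup\{0\}$, and it can be computed with at most one classical query.

For $b\in\mathcal B$, the *$b$-basis* consists of the states $(|z\rangle+e|z\oplus b\rangle)/\sqrt2$. We label them by $e=\pm1$ and $\kappa=\{z,z\oplus b\}$. The value $K_b(z)$ depends only on $\kappa$ and has magnitude at most $1/2$. The energy of a state is
$$\mathbb E\,K_0(z)+\sum_{b\in\mathcal B}\mathbb E\,[e\,K_b(\kappa)], \tag{2}$$
where $z$ is a computational-basis outcome and each $(e,\kappa)$ is a $b$-basis outcome.

### 4.2 One Round

The honest provider prepares the clock superposition and applies each public gate $U_i$ controlled on $c_i$. It also prepares $w$ EPR pairs on registers $\mathsf A$ and $\mathsf B$.

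The parties then run a hidden circuit that does not touch $\mathsf B$. Its layout depends only on $t$ and has $J=\mathrm{poly}(t)$ slots. It carries out one of the following *instructions*, and the learner decodes a result $\alpha$.

- $\mathsf{Pair}(b)$: Measure $\mathsf A$ in the $b$-basis, giving $\alpha=(e_0,\kappa_0)$.
- $\mathsf{Bell}(a,b,s)$, with $a\cdot b=1$ and $s=\pm1$: Measure $(\sigma_Z(a)+s\,\sigma_X(b))/\sqrt2$ on $\mathsf A$, giving $\alpha=\pm1$.
- $\mathsf{Run}$: Apply the secret gates controlled on the clock. Teleport the resulting history state into $\mathsf B$, which is left in the state $\sigma_X(b')\sigma_Z(a')|\mathrm{hist}_f\rangle$. Here $\alpha=(a',b')$.

These circuits have exact Clifford+$T$ implementations, because Toffoli and controlled-Hadamard gates do.

Finally, the learner asks an open *question*: $\mathsf Z$, $\mathsf X$, or some $b\in\mathcal B$. The honest provider measures $\mathsf B$ in the computational basis, the Hadamard basis or the $b$-basis. It returns $z$, $\xi$ or $(e,\kappa)$, respectively. After $\mathsf{Run}$, the learner corrects $z$ to $z\oplus b'$, and $(e,\kappa)$ to $((-1)^{a'\cdot b}e,\ \kappa\oplus b')$.

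**Protocol 2 (One round).** The learner privately chooses one of the following $5|\mathcal B|+2$ checks uniformly at random.

1. **Consistency** (three checks for each $b\in\mathcal B$). Use $\mathsf{Pair}(b)$ with question $\mathsf Z$, $\mathsf X$ or $b$. The score is the indicator of $z\notin\kappa_0$, of $(-1)^{b\cdot\xi}\ne e_0$, or of $(e,\kappa)\ne\alpha$, respectively.
2. **Anticommutation** (one check for each $b\in\mathcal B$). Use $\mathsf{Bell}(a,b,s)$ with uniform $s$ and uniform $a$ subject to $a\cdot b=1$. Ask $\mathsf Z$ or $\mathsf X$ with equal probability. The score is $1-\sqrt2\,\alpha(-1)^{a\cdot z}$ or $1-\sqrt2\,\alpha s(-1)^{b\cdot\xi}$, respectively.
3. **Energy** (one check for each $b\in\mathcal B\cup\{0\}$). Use $\mathsf{Run}$. If $b=0$, ask $\mathsf Z$ and score $K_0(z)$. Otherwise ask $b$ and score $eK_b(\kappa)$.
4. **Output** (one check). Use $\mathsf{Run}$ and ask $\mathsf Z$. Score $t+1$ if the clock is $1^t$ and the first work bit is $1$. Otherwise score $0$.

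Multiply the score by $5|\mathcal B|+2$. Record it as $C$ for a check of type 1 or 2, as $E$ for type 3, and as $Y$ for type 4. Set the other two variables to zero.

With the honest provider, $\mathbb E\,C=\mathbb E\,E=0$ and $\mathbb E\,Y=p_A(f)$ for every $f$. Let $\tilde p(f)$ be $p_A(f)$ rounded to a multiple of $\varepsilon/8$, and let $\eta=J\,2^{7-\lambda}$.

**Lemma 3 (One-round soundness).** *There are $\Gamma_1,\Gamma_2,\Gamma_3=\mathrm{poly}(t/\varepsilon)$ with the following property. Repeat Protocol 2 sequentially under the hypotheses of Proposition 1, and fix a round. For every event $\mathcal G$ determined by $\tilde p(f)$ and the records of earlier rounds,*
$$\big|\mathbb E[1_{\mathcal G}(Y-p_A(f))]\big|\le\frac\varepsilon8\Pr[\mathcal G]+\mathbb E[1_{\mathcal G}(\Gamma_1E+\Gamma_2C)]+\Gamma_3\eta .$$

*Proof.* Let $\omega=\Pr[\mathcal G]$. All expected scores in this proof include the factor $1_{\mathcal G}$.

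For an instruction $u$, let $\rho^u_{f,\alpha}$ be the provider's state before the open question, with trace $\Pr[f,\mathcal G,\alpha\mid u]$. For an operator $O$, possibly depending on $f$ and $\alpha$, write
$$\langle O\rangle_u=\sum_{f,\alpha}\operatorname{tr}(O\rho^u_{f,\alpha}),\qquad\|O\|_u^2=\langle O^\dagger O\rangle_u .$$
Place $\tilde p(f)$ in the reference, and compare two instructions with the all-zero circuit using Proposition 1. For Hermitian $O$ of degree at most $8q$ that does not depend on $\alpha$, this gives
$$|\langle O\rangle_u-\langle O\rangle_{u'}|\le\eta\max_f\|O(f)\|. \tag{3}$$

Include the transcript and all ancillas in the provider's memory. Its response to each question is then a projective measurement of degree at most $2q$. Call the projectors $Z_z$, $X_\xi$ and $\Pi^b_{e,\kappa}$, and define
$$Z(a)=\sum_z(-1)^{a\cdot z}Z_z,\qquad X(c)=\sum_\xi(-1)^{c\cdot\xi}X_\xi,$$
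$$Z_\kappa=\sum_{z\in\kappa}Z_z,\qquad X^b_e=\tfrac12(I+eX(b)).$$
Fix $b\in\mathcal B$. Let $x_b\ge0$ be the sum of its three expected consistency scores, and let $y_b$ be its expected anticommutation score.

**Step 1: Consistency.** Define the isometries
$$V_1=\sum_{e,\kappa}|e,\kappa\rangle\otimes\Pi^b_{e,\kappa},\qquad V_2=\sum_{e,\kappa}|e,\kappa\rangle\otimes Z_\kappa X^b_e .$$
Suppose that a projective measurement misses a prescribed outcome with weight $x$. Then coherently recording its outcome is at distance $\sqrt{2x}$ from writing down the prescribed outcome. Apply this once to $V_1$ and twice to $V_2$. The triangle inequality and Cauchy–Schwarz give
$$\|V_1-V_2\|^2_{\mathsf{Pair}(b)}\le6x_b .$$

Now let $a\cdot b=0$. The observable $Z(a)$ equals a sign $\epsilon_a$ on the range of $Z_{\kappa_0}$, and $X(b)$ equals $e_0$ on the range of $X^b_{e_0}$. Their commutator equals $[Z(a)-\epsilon_a,\,X(b)-e_0]$, and both factors have operator norm at most $2$. Hence
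$$\|[Z(a),X(b)]\|^2_{\mathsf{Pair}(b)}\le32x_b .$$

**Step 2: Anticommutation.** Let $a\cdot b=1$, and put $Q_s=(Z(a)+sX(b))/\sqrt2$ and $u_s=\mathsf{Bell}(a,b,s)$. The expected score given $a$ is $y_{a,b}=\omega-\frac12\sum_s\langle\alpha Q_s\rangle_{u_s}$. Since $Q_+^2+Q_-^2=2I$, applying (3) to $Q_-^2$ gives
$$0\le\sum_s\|Q_s-\alpha\|_{u_s}^2\le4y_{a,b}+2\eta .$$
The anticommutator of $Z(a)$ and $X(b)$ equals $2(Q_++\alpha)(Q_+-\alpha)$. Its squared $u_+$-norm is therefore at most $24(4y_{a,b}+2\eta)$.

Put $r_b=x_b+y_b+\eta$. The last display shows that $y_b\ge-\eta/2$, so $r_b\ge x_b+\eta/2$. Each squared norm bounded above, for $V_1-V_2$, the commutator or the anticommutator, is the expectation of an $\alpha$-independent operator of degree at most $8q$ and norm at most $4$. So (3) transfers these bounds to $\mathsf{Run}$:
$$\|V_1-V_2\|^2_{\mathsf{Run}}=O(r_b),\qquad\mathbb E_a\big\|Z(a)X(b)-(-1)^{a\cdot b}X(b)Z(a)\big\|^2_{\mathsf{Run}}=O(r_b). \tag{4}$$
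Here $a$ is uniform in $\{0,1\}^w$.

**Step 3: Extracting a state.** Define the isometry
$$V=2^{-w}\sum_{a,c}|a,c\rangle\otimes X(c)Z(a).$$
On its new register, let
$$\tilde Z(a')|a,c\rangle=|a\oplus a',c\rangle,\qquad\tilde X(b)|a,c\rangle=(-1)^{a\cdot b}|a,c\oplus b\rangle .$$
These operators satisfy the Pauli relations exactly, so they define a subsystem of $w$ qubits. Changing the summation variables shows that $VZ(a')=\tilde Z(a')V$. It also shows that $\|VX(b)-\tilde X(b)V\|^2_{\mathsf{Run}}$ equals the second quantity in (4).

Reduce $V\rho^{\mathsf{Run}}_{f,\alpha}V^\dagger$ to this subsystem, undo the Pauli operator named by $\alpha$, and sum over $\alpha$. Call the result $\tau_f$. Then $\operatorname{tr}\tau_f=\Pr[f,\mathcal G]$. The corrected answer to $\mathsf Z$ has exactly the distribution of a computational-basis measurement of $\tau_f$.

For question $b$, compare three families of operators indexed by $(e,\kappa)$:
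$$V\Pi^b_{e,\kappa},\qquad VZ_\kappa X^b_e=\tilde Z_\kappa VX^b_e,\qquad\tilde Z_\kappa\tilde X^b_eV .$$
The first describes the provider's answer. The last describes a true $b$-basis measurement of the subsystem. By (4), consecutive families are at total squared $\mathsf{Run}$-distance $O(r_b)$, and each family has total squared norm $\omega$. By Cauchy–Schwarz, the two joint distributions of $(f,\alpha,e,\kappa)$ differ by $O(\sqrt{\omega r_b})$ in $\ell_1$.

**Step 4: Energy and output.** Put
$$r=\sum_{b\in\mathcal B}r_b=\mathbb E[1_{\mathcal G}C]+|\mathcal B|\eta,\qquad\mathcal E=\sum_f\operatorname{tr}(K_f\tau_f)\ge0 .$$
By (2) and Step 3,
$$\mathcal E\le\mathbb E[1_{\mathcal G}E]+O(t)\sqrt{\omega r}.$$
By the spectral gap, the total weight of the states $\tau_f$ outside their history states is $O(t^2\mathcal E)$. The trace distance to a pure state is at most the square root of the infidelity, and the output score lies in $[0,t+1]$. So Cauchy–Schwarz gives
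$$\big|\mathbb E[1_{\mathcal G}(Y-p_A(f))]\big|\le O(t^2)\sqrt{\omega\mathcal E}\le\frac\varepsilon{16}\omega+\Gamma_1\mathcal E,$$
with $\Gamma_1=O(t^4/\varepsilon)$. Similarly, $\Gamma_1\,O(t)\sqrt{\omega r}\le\varepsilon\omega/16+\Gamma_2r$, with $\Gamma_2=O(\Gamma_1^2t^2/\varepsilon)$. Taking $\Gamma_3=|\mathcal B|\Gamma_2$ completes the proof. ∎

### 4.3 The Full Protocol

**Theorem 1 (Formal version).** *Let $A$ have size $t$, let $q\ge2$, let $\varepsilon,\delta,\gamma\in(0,1/2)$, and let $\nu$ be any input distribution. There are a protocol and a number*
$$h=\mathrm{poly}(t,q,1/\varepsilon,1/\gamma,\log(1/\delta))$$
*such that the protocol is $(q,\varepsilon,\delta)$-covert verifiable for every prior that is $(\gamma,h)$-spread with respect to $\nu$. The learner, the honest provider and the simulators run in time polynomial in the same parameters. The simulators use only random examples from $\nu$. The honest provider makes $\mathrm{poly}(t,\log q,1/\varepsilon,1/\gamma,\log(1/\delta))$ queries.*

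*Proof.* **Algorithm:** Run Protocol 2 sequentially $R$ times, and let $P_i=\Gamma_1E_i+\Gamma_2C_i$. Reject if the average of the $P_i$ exceeds $\varepsilon/4$. Otherwise output the average of the $Y_i$.

All these variables are bounded by some $B=\mathrm{poly}(t/\varepsilon)$. Take $R=O(B^2\varepsilon^{-2}\log(1/\delta))$ with a sufficiently large constant. Then take the least $\lambda$ for which $16R\Gamma_3\eta/\varepsilon\le\delta/2$ and $R\eta\le\delta$. Set $M=RJm$ and define $h$ by equality in (1).

**Efficiency:** The learner uses $RJm\ell$ examples and at most $R$ membership queries. The honest provider makes at most
$$q_{\rm hon}=R\big(t+J\lambda(k+6)\ell\big)$$
queries. This depends on the budget only through $k$ and $\ell$, each of which grows logarithmically in it. We can therefore build the protocol for a polynomially larger budget $q'\ge q+q_{\rm hon}$, and we do so. This budget also covers the learner's membership queries and the bits of $\tilde p(f)$.

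**Completeness:** For fixed $f$, honest rounds are independent, with $\mathbb E\,P_i=0$ and $\mathbb E\,Y_i=p_A(f)$. Hoeffding's inequality gives the claim.

**Soundness:** Let $\Xi_i^\pm=\pm(Y_i-\tilde p(f))-P_i$. Let $\mathcal F_{i-1}$ consist of $\tilde p(f)$ and the records of the first $i-1$ rounds. For every event $\mathcal G$ determined by $\mathcal F_{i-1}$, Lemma 3 gives
$$\mathbb E[1_{\mathcal G}\,\Xi_i^\pm]\le\frac\varepsilon4\Pr[\mathcal G]+\Gamma_3\eta .$$
Apply this to the event $\mathbb E[\Xi_i^\pm\mid\mathcal F_{i-1}]>3\varepsilon/8$. Its probability is at most $8\Gamma_3\eta/\varepsilon$. So with probability at least $1-\delta/2$, none of these $2R$ events occurs.

By Azuma's inequality, with probability at least $1-\delta/2$, the average of the $\Xi_i^\pm$ exceeds the average of their conditional means by at most $\varepsilon/8$, for both signs. When both conclusions hold, both averages are at most $\varepsilon/2$. If the learner then accepts, its error is at most $\varepsilon/2+\varepsilon/4+\varepsilon/8<\varepsilon$.

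**Strategy-covertness:** The simulator uses angle zero in every slot and draws the open questions from their prescribed distribution. That distribution depends only on $t$. The simulator needs only random examples. Proposition 1, applied to all $RJ$ rotations and to tests independent of $f$, bounds the trace distance by $\delta$.

**Target-covertness:** The eavesdropper and the honest provider together form a $q'$-bounded provider. We may again set all angles to zero, at a cost of at most $\delta$. The learner's messages then do not depend on any replies, so tampering has no effect on the provider.

In this execution, the honest provider's messages can be sampled classically from the tables. The pairs $(y,d)$ are uniform. The hidden circuit is the identity, so the reported output bits equal the Pauli mask determined by those pairs and the tables. Register $\mathsf B$ remains maximally mixed, so the open answers are uniform. Hence the whole interaction can be simulated from random examples. ∎

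## 5 Covert Verifiable Learning Without Spreadness

### 5.1 Arbitrary Priors

**Theorem 2 (Formal version).** *For every size-$t$ circuit $A$, every $q\ge2$, all $\varepsilon,\delta\in(0,1/2)$ and every prior $\mu$, there is a $(q,\varepsilon,\delta)$-covert verifiable protocol. The learner and the simulators depend on $\mu$ and have unrestricted running time. They use $\mathrm{poly}(t,q,1/\varepsilon,\log(1/\delta))$ membership queries and bits of communication. The honest provider runs in time polynomial in these parameters, and its query complexity depends only polylogarithmically on $q$.*

*Proof.* Set $\gamma=\varepsilon^2/(48t^2)$ and $\delta'=\delta/(2t)$. Take $h$ from Theorem 1 with error $\delta'$. It does not depend on the input distribution.

**Algorithm:** The learner privately processes the oracle gates in order. At stage $j$, it has functions $g_1,\dots,g_{j-1}$ that stand in for $f$ at the earlier oracle gates. Let $\nu_j$ be the distribution obtained by measuring the address register of the $j$th oracle gate in this modified circuit. Balls in stage $j$ are open balls of radius $\gamma$ for $d_{\nu_j}$.

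1. Let $\mu_j$ be the posterior given the data from earlier stages, chosen arbitrarily if those data have probability zero. Let $\Omega_j$ initially contain all functions. While some ball meets $\Omega_j$ in $\mu_j$-mass greater than $\delta'2^{-h}$, add its center to a list $\mathcal C_j$ and remove the ball from $\Omega_j$. Then $|\mathcal C_j|\le2^h/\delta'$.
2. Query $f$ at $O(\gamma^{-2}(h+\log(1/\delta')))$ points drawn from $\nu_j$. With probability at least $1-\delta'$, this estimates $d_{\nu_j}(f,g)$ to within $\gamma$ for all $g\in\mathcal C_j$.
3. If some estimate is below $2\gamma$, take that function as $g_j$ and continue. Otherwise run the protocol of Theorem 1 with fresh examples from $\nu_j$, return its result, and stop.

If all stages finish, the learner outputs the acceptance probability of the modified circuit, without interaction.

**Completeness:** All estimates are accurate except with probability $t\delta'$. Suppose that they are accurate and that all stages finish. Then $d_{\nu_j}(f,g_j)\le3\gamma$ for every $j$. So on the state of the modified circuit before its $j$th oracle gate, the oracles for $f$ and $g_j$ give vectors at distance at most $2\sqrt{3\gamma}$. By the hybrid argument of [BBBV97], the final states are within $2t\sqrt{3\gamma}$. The acceptance probabilities therefore differ by at most $4t\sqrt{3\gamma}=\varepsilon$. If the learner interacts instead, completeness follows from Theorem 1.

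**Soundness and covertness:** Let $\mathcal I_j$ be the event that the learner starts interacting at stage $j$ and $f\in\Omega_j$. When the estimates are accurate, every interaction falls under one of these events.

Condition on the data from earlier stages. Either $\Pr[\mathcal I_j]<\delta'$, or the law of $f$ given $\mathcal I_j$ assigns mass at most $2^{-h}$ to every ball. In the second case this law is spread with respect to $\nu_j$, and Theorem 1 applies to it. In either case, stage $j$ contributes at most $\delta'$ to the soundness error. The total error is at most $2t\delta'=\delta$.

The stages depend only on $\mu$ and the public part of $A$. Each simulator runs them too, and then calls the corresponding simulator of Theorem 1. The same case distinction bounds the trace distances by $\delta$. ∎

### 5.2 Worst-Case Inputs

**Theorem 3 (Formal version).** *Fix $A,q,\varepsilon,\delta$ as in Theorem 2, and a family of at most $2^q$ provider strategies that each make at most $q$ queries. There is a protocol with the costs of Theorem 2 that has completeness and soundness errors at most $\delta$ for every $f$. Soundness holds against every strategy in the family, with every $q$-qubit advice state.*

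*Proof.* Use the algorithm of Theorem 2 with budget $2q$, and change only the lists.

Call $f$ *exceptional* for $\nu_j$ if some strategy in the family, with some advice, makes the protocol of Theorem 1 accept a bad estimate on $f$ with probability greater than $\delta'$. Let $\mathcal C_j$ be a maximal set of exceptional functions at pairwise distance at least $\gamma$.

We claim that $|\mathcal C_j|<2^h$. Otherwise the uniform prior on $\mathcal C_j$ is $(\gamma,h)$-spread. Consider the provider whose advice on input $f$ consists of the index of a successful strategy and that strategy's advice. It is $2q$-bounded, and it cheats with probability greater than $\delta'$ under this prior. This contradicts Theorem 1.

By maximality, every exceptional function is at distance less than $\gamma$ from $\mathcal C_j$. So when its estimates are accurate, the learner interacts at stage $j$ only if $f$ is not exceptional for $\nu_j$. The analysis of runs without interaction is unchanged. Each error is thus at most $(t+1)\delta'\le\delta$. ∎

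## 6 Applications

Let $\nu$ be uniform on a domain of size $N$, and suppose that $\mu(f)\le2^{-cN}$ for every $f$, where $c>0$ is a constant. A ball of radius $\gamma<1/2$ contains at most $2^{H_2(\gamma)N}$ functions, where $H_2$ is the binary entropy. Hence $\mu$ is $(\gamma,cN/2)$-spread whenever $H_2(\gamma)\le c/2$.

**Corollary 1 (Formal version).** *For every polynomial $q(n)$ and all sufficiently large $n$, the following tasks have covert verifiable protocols against $q$-bounded adversaries, with error $2^{-n}$. The learner is classical, and both honest parties run in polynomial time.*

1. *Forrelation: deciding whether $\Phi(f,g)\ge3/5$ or $|\Phi(f,g)|\le1/100$, where $\Phi(f,g)=2^{-3n/2}\sum_{x,y}(-1)^{f(x)+x\cdot y+g(y)}$.*
2. *Simon's problem: deciding whether $F:\{0,1\}^n\to\{0,1\}^n$ is one-to-one, or two-to-one with a nonzero period.*
3. *Estimating, to inverse-polynomial accuracy, the acceptance probability of any secret polynomial-size circuit on copies of the quantum example state of $f$. Here $f$ is an arbitrary concept whose truth-table entries have been flipped independently at a constant rate in $(0,1/2]$.*

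*In tasks 1 and 2, the prior is the equal mixture of the uniform distributions on the two cases.*

*Proof.* The standard algorithms for tasks 1 and 2 have polynomial size and a constant gap in acceptance probability [AA15, Sim97]. By Theorem 1, it remains to check the bound on $\mu$.

**Forrelation.** Regard $(f,g)$ as one function on $N=2^{n+1}$ points. For uniform $f$, Khintchine's inequality gives $\mathbb E\max_g\Phi(f,g)\ge1/\sqrt2$. Since $\Phi\le1$, more than a quarter of all $f$ have some $g$ with $\Phi(f,g)\ge3/5$. So there are at least $2^{N/2-2}$ instances of the first kind. For uniform $(f,g)$ we have $\mathbb E\,\Phi^2=2^{-n}$, so most pairs are of the second kind.

**Simon's problem.** Regard $F$ as the Boolean function $(x,i)\mapsto F(x)_i$ on $N=n2^n$ points. Each case contains at least $(2^{n-1})^{2^{n-1}}\ge2^{N/4}$ instances.

**Noisy concepts.** At noise rate $\rho$, every truth table has probability at most $(1-\rho)^N$. ∎

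Task 3 makes quantum statistical queries both strategy-covert and verifiable, for all efficiently measurable observables. This combination was left open in [ACKM25, Section 3]. We obtain it for example states under spread priors, when the provider has query access to $f$ and the learner has private classical queries.

For tasks 1 and 2, put the correct answer in the reference. An eavesdropper with no advice and only classical queries, combined with the simulator, makes polynomially many classical queries in total. By target-covertness, the classical query lower bounds for these problems apply to it even though it has read the entire interaction.
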